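\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\mr}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Wg}{W^{\mathrm{gap}}}
\newcommand{\Wd}{W^{\mathrm{dist}}}
\allowdisplaybreaks

\begin{document}

\title{Proximal Subgradient Norm Minimization between ISTA and FISTA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Shi and Yuan proved that the smallest squared proximal subgradient norm after $n$ steps decays like $n^{-2}$ for ISTA and like $n^{-3}$ for FISTA. We ask how much momentum this improvement needs. For the standard family joining the two methods, in which one minus the momentum has order $k^{-\theta}$ with $0\le\theta\le1$, the exact worst-case exponent is $\min\{2+2\theta,3\}$. The cubic rate is therefore reached halfway. If the initial objective gap is bounded instead of the initial distance, the exponent is $\min\{1+\theta,2-\theta\}$. Then FISTA has the same order as ISTA, and $\theta=1/2$ beats both by a factor of order $\sqrt n$. No nondecreasing momentum sequence improves on the exponents $3$ and $3/2$. For the subgradient produced by the proximal step we find all leading constants, and under the gap condition we determine the worst case of every nondecreasing momentum sequence within a factor of four. The upper bounds come from a Lyapunov function that treats the velocity as an approximate subgradient. The lower bounds come from a separable $\ell_1$ problem.
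\end{abstract}

\section{Introduction}
\label{sec:intro}

A first-order method has to be stopped without knowledge of the optimal value, and the usual substitute is the norm of a gradient or of a related residual. Consider the composite problem
\[
\min_{x\in\mr^d}\ \Phi(x):=f(x)+g(x),
\]
where $f$ and $g$ are convex and $\nabla f$ is $L$-Lipschitz. Least squares with an $\ell_1$ penalty, the Lasso, is the basic example. For a step size $0<s\le1/L$, the proximal operator and the proximal subgradient are
\[
P_s(y):=\operatorname*{arg\,min}_x\Big\{g(x)+\frac1{2s}\|x-y+s\nabla f(y)\|^2\Big\},
\qquad G_s(y):=\frac{y-P_s(y)}s .
\]
Starting from $y_0=x_0$, we study the iteration
\begin{equation}
\label{eqn:method}
\left\{\begin{aligned}
&x_k=y_{k-1}-sG_s(y_{k-1}),\\
&y_k=x_k+\beta_k(x_k-x_{k-1}),
\end{aligned}\right.
\qquad 0\le\beta_1\le\beta_2\le\dots\le1 .
\end{equation}
It is ISTA when $\beta_k=0$, and FISTA when $\beta_k=(k-1)/(k+r)$ with $r\ge2$ \cite{BT09,CD15,SBC16}. For $g=0$, the latter is Nesterov's accelerated gradient method \cite{Nes83}.

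Li, Shi and Yuan \cite{LSY22} bounded $\min_{k<n}\|G_s(y_k)\|^2$ by a multiple of $\|x_0-x^\star\|^2/n^2$ for ISTA and, when $s<1/L$, by a multiple of $\|x_0-x^\star\|^2/n^3$ for FISTA. These two rates suggest that the residual improves as momentum is added, and that Nesterov's choice is what earns the extra power of $n$. This leads to our question.

\begin{center}
\emph{How much momentum does the proximal subgradient norm need, and can there be too much?}
\end{center}

\paragraph{Between ISTA and FISTA}
The two methods are the endpoints of a family studied by Aujol and Dossal \cite{AD15}:
\begin{equation}
\label{eqn:family}
\beta_k=\frac{\tau_k-1}{\tau_{k+1}},\qquad
\tau_k=\Big(\frac{k+r-1}{r}\Big)^{\theta},\qquad 0\le\theta\le1,\quad r\ge2 .
\end{equation}
These coefficients are nondecreasing, because $\beta_k=\tau_k/\tau_{k+1}-1/\tau_{k+1}$. We measure the initial error in both customary ways: by the distance $\|x_0-x^\star\|$ to a minimizer, and by the gap $\Phi(x_0)-\inf\Phi$, which does not require a minimizer to exist.

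\subsection{Key observation}
\label{subsec:key}

Define
\begin{equation}
\label{eqn:t}
t_1=1,\qquad t_{k+1}=1+\beta_kt_k,\qquad T_k=t_1+\dots+t_k .
\end{equation}
For $s=1$, these are the speed and the distance traveled on a linear function of unit slope. They should not be confused with $\tau_k$. Our analysis has two parts.

\begin{itemize}
\item[(i)] There are two simple ways to produce a residual of size one at step $k$. A coordinate can slide down a unit slope, which uses up an amount $t_k$ of the objective gap in that step. Alternatively, a coordinate can slide from the start down a slope of about $1/t_k$ and hit a kink at step $k$, which uses up about $T_k/t_k^2$. Momentum makes the first way more expensive and the second cheaper. The two costs balance when $t_k$ has order $\sqrt k$.

\item[(ii)] No convex problem does substantially worse than these two mechanisms. To prove this, we use the fact that $(x_{k-1}-x_k)/(st_k)$ is a convex combination of past proximal subgradients. It is therefore the slope of an affine minorant of $\Phi$. The error of this minorant at $x_k$ is nonnegative and satisfies an exact recursion. Adding it to the kinetic energy gives a Lyapunov function that does not involve $x^\star$.
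\end{itemize}

\subsection{Overview of contributions}
\label{subsec:overview}

Step $k$ produces two closely related residuals,
\[
G_k:=G_s(y_{k-1}),\qquad p_k:=G_k+\nabla f(x_k)-\nabla f(y_{k-1})\in\partial\Phi(x_k).
\]
For a given momentum sequence, define the worst cases
\begin{equation}
\label{eqn:W}
\Wg_n:=\sup\frac{s\min_{1\le k\le n}\|p_k\|^2}{\Phi(x_0)-\inf\Phi},
\qquad
\Wd_n:=\sup\frac{s^2\min_{1\le k\le n}\|p_k\|^2}{\|x_0-x^\star\|^2}.
\end{equation}
The suprema run over all dimensions, problems and initial points for which the denominator is positive and finite. All our upper bounds are proved for the larger quantity
\begin{equation}
\label{eqn:rho}
\rho_k:=\max\big\{\|p_k\|^2,\ (1-sL)\|G_k\|^2\big\},
\end{equation}
and all our lower bounds use problems with $p_k=G_k$. Hence every result also holds for the proximal subgradient $G_k$ when $s<1/L$, with the upper bounds divided by $1-sL$ as in \cite{LSY22}. Table~\ref{tab:rates} lists the results for the family \eqref{eqn:family}.

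\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
\toprule
Momentum & $\Wg_n$ & $\Wd_n$\\
\midrule
$\theta=0$ (ISTA) & $n^{-1}$ & $n^{-2}$\\
$0<\theta<1/2$ & $(1+\theta)r^{\theta}\,n^{-(1+\theta)}$ & $(1+\theta)^2r^{2\theta}\,n^{-(2+2\theta)}$\\
$\theta=1/2$ & $\frac{3(2r+3)}{4\sqrt r}\,n^{-3/2}$ & $\frac{9(r+3)}4\,n^{-3}$\\
$1/2<\theta<1$ & $(1+\theta)(2-\theta)r^{-\theta}\,n^{-(2-\theta)}$ & $3(1+\theta)^2\,n^{-3}$\\
$\theta=1$ (FISTA) & $\frac2{r+2}\,n^{-1}$ & $12\,n^{-3}$\\
\bottomrule
\end{tabular}
\caption{Worst cases for any $0<s\le1/L$. For fixed $\theta$ and $r$, the ratio of the worst case to the entry tends to one as $n\to\infty$.}
\label{tab:rates}
\end{table}

\paragraph{Rates under the initial gap}
For every nondecreasing momentum sequence, Theorem~\ref{thm:gap} gives $\Wg_n$ within a factor of four. If some $\beta_k$ exceeds $1/2$, it gives $1/\Wg_n$ up to an additive constant independent of $n$. In particular, ISTA and FISTA both need order $\epsilon^{-2}$ steps in the worst case to reach a residual norm $\epsilon$, whereas $\theta=1/2$ needs order $\epsilon^{-4/3}$.

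\paragraph{Rates under the initial distance}
By Theorem~\ref{thm:dist}, the inverse cubic rate holds exactly when $\theta\ge1/2$. For FISTA, the factor $3r^2$ in the leading term of \cite[Theorem 5.1]{LSY22} is replaced by $12$ for every $r\ge2$. Every $\theta\in(1/2,1)$ has a strictly smaller constant than FISTA.

\paragraph{A barrier for nondecreasing momentum}
Theorem~\ref{thm:barrier} shows that $\Wg_n\ge1/(2n^{3/2})$ and $\Wd_n\ge1/(4n^3)$ for every nondecreasing sequence, even one chosen with knowledge of $n$. The choice $\theta=1/2$ attains both orders, and it is the only exponent in \eqref{eqn:family} that does.

\subsection{Notations and organization}

The norm $\|\cdot\|$ is Euclidean. We assume throughout that $f$ is convex with $L$-Lipschitz gradient, that $g$ is proper, closed and convex, that $0<s\le1/L$, and that $\Phi(x_0)$ is finite unless stated otherwise. We write $a_k\sim b_k$ if $a_k/b_k\to1$, and set
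\[
v_k=x_k-x_{k-1},\qquad \delta_k=\Phi(x_{k-1})-\Phi(x_k),\qquad m=\inf\{k:t_k\ge2\}\in\{2,3,\dots,\infty\},
\]
with the conventions $v_0=0$ and $\beta_0=t_0=T_0=0$. Replacing $(f,g,L,s)$ by $(sf,sg,sL,1)$ leaves the iterates and the ratios in \eqref{eqn:W} unchanged. \emph{In all proofs we therefore take $s=1$ and $L\le1$.}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:pivotal} constructs the Lyapunov function, and Section~\ref{sec:hard} constructs the hard problems. The two initial conditions are treated in Sections~\ref{sec:gap} and~\ref{sec:dist}. Section~\ref{sec:conclusion} lists what remains open.

\section{Related works}
\label{sec:related}

Inverse cubic bounds for squared residuals appear in the work of Monteiro and Svaiter \cite{MS13} on accelerated proximal methods, of Kim and Fessler \cite{KF18a,KF18b} on variants of FISTA and on Nesterov's method, and of Shi, Du, Jordan and Su \cite{SDJS22} on high-resolution differential equations. The last approach was carried over to FISTA in \cite{LSY22}. The closest sharp result is due to Du \cite{Du26}. He showed that the bound of \cite{KF18b} for Nesterov's original coefficients, with $g=0$ and $s=1/L$, is attained at every horizon from seven on. Its leading constant is $12$, as in the last entry of Table~\ref{tab:rates}. That theorem is exact at finite horizons, but it concerns one momentum sequence and the distance condition. The worst cases of the proximal point and proximal gradient methods were studied by Taylor, Hendrickx and Glineur \cite{THG17,THG18}, and we include the first row of the table only for comparison.

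For intermediate momentum, Aujol and Dossal \cite{AD15} and Attouch and Cabot \cite{AC18} proved rates for the objective values, which have order $n^{-(1+\theta)}$ when $0<\theta<1$. Combining such a rate with the decrease of the mechanical energy gives the exponent $2+\theta$ for the squared residual, and the energy alone gives the exponent $1$ under the gap condition. Table~\ref{tab:rates} improves both exponents for every $0<\theta<1$.

Methods outside the class \eqref{eqn:method} can be faster. The methods OGM-G \cite{KF21} and FISTA-G \cite{LPR21} use coefficients computed backward from a fixed horizon. They reach $n^{-2}$ under the gap condition, and $n^{-4}$ under the distance condition when run after an accelerated method. Doubling the horizon preserves these orders for the best iterate. Our results thus describe the plain momentum iteration and do not improve the oracle complexity. Limits on the \emph{last} iterate of methods without a horizon are studied in \cite{DW22,VG26}.

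Several of our tools have precedents. Averaging affine minorants and tracking their error is the idea behind aggregate subgradients in bundle methods \cite{Kiw83} and ergodic $\varepsilon$-subgradient estimates \cite{MS10}. Here the averaging weights are the ones that the momentum itself generates. Each coordinate of our hard problem is a version of the linear function on a half-line in \cite{THG17}, and its smoothed form is a Huber-type function like those used in \cite{VG26}. We use one such coordinate for each time step and choose the slopes to match the Lyapunov weights.

\section{A pivotal inequality for momentum methods}
\label{sec:pivotal}

We begin with the one-step estimate. Its form with $(1-sL)\|G_k\|^2$ is \cite[Lemma 3.1]{LSY22}, and its form with $\|p_k\|^2$ is a routine consequence of smooth convexity.

\begin{lemma}
\label{lem:onestep}
For every $k\ge1$ and $x\in\mr^d$,
\begin{equation}
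\label{eqn:minorant}
\Phi(x)\ge\ell_k(x):=\Phi(x_k)+\langle G_k,x-x_k\rangle-\frac s2\big(\|G_k\|^2-\rho_k\big).
\end{equation}
\end{lemma}

\begin{proof}
Write $y=y_{k-1}$ and $u=\nabla f(x_k)-\nabla f(y)$. The optimality condition for $P_s$ is $G_k-\nabla f(y)\in\partial g(x_k)$. We add the three inequalities
\begin{align*}
g(x)&\ge g(x_k)+\langle G_k-\nabla f(y),x-x_k\rangle,\\
f(x)&\ge f(y)+\langle\nabla f(y),x-y\rangle,\\
f(y)&\ge f(x_k)+\langle\nabla f(x_k),y-x_k\rangle+\tfrac1{2L}\|u\|^2,
\end{align*}
the last of which is \cite[Theorem 2.1.5]{Nes04}. Since $y-x_k=G_k$, this gives
\[
\Phi(x)\ge\Phi(x_k)+\langle G_k,x-x_k\rangle+\langle u,G_k\rangle+\tfrac1{2L}\|u\|^2 .
\]
The sum of the last two terms is at least $\frac12(\|p_k\|^2-\|G_k\|^2)$, because $L\le1$ and $p_k=G_k+u$. Minimizing over $u$ shows that it is also at least $-\frac L2\|G_k\|^2$.
\end{proof}

We now accumulate these minorants with the same coefficients that accumulate the velocity. Put $M_0=0$, $e_0=0$ and
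\[
M_k:=\beta_{k-1}M_{k-1}+\ell_k,\qquad e_k:=t_k\Phi(x_k)-M_k(x_k).
\]
Since $v_k=\beta_{k-1}v_{k-1}-sG_k$, induction shows that the affine function $M_k$ has gradient $-v_k/s$ and satisfies $M_k\le t_k\Phi$. In particular $e_k\ge0$. Our Lyapunov function is
\begin{equation}
\label{eqn:lyapunov}
\E(k)=z_ke_k+\frac{w_k-2z_k}{2s}\|v_k\|^2,
\end{equation}
with weights as in the following lemma.

\begin{lemma}
\label{lem:pivotal}
Let $b_k\ge0$, $z_k\ge0$ and $w_k=b_k+t_kz_k$ satisfy, for every $k\ge1$,
\begin{subequations}
\begin{align}
\beta_k^2w_{k+1}&\le w_k-2z_k,\label{eqn:a}\\
\beta_kz_{k+1}&\le z_k.\label{eqn:b}
\end{align}
\end{subequations}
Then, for every $n$,
\begin{equation}
\label{eqn:pivotal}
s\sum_{k=1}^nw_k\rho_k\le2\sum_{k=1}^nb_k\big(\Phi(x_{k-1})-\Phi(x_k)\big).
\end{equation}
If $\beta_1=0$, both sums may start at $k=2$, and then $\Phi(x_0)$ need not be finite.
\end{lemma}

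\begin{proof}
Write $\beta=\beta_{k-1}$, so that $G_k=\beta v_{k-1}-v_k$ and $\beta t_{k-1}=t_k-1$. The argument has three steps.
\begin{itemize}
\item[\textbf{(1)}] Taking $x=x_{k-1}$ in \eqref{eqn:minorant} gives the energy inequality
\begin{equation}
\label{eqn:energy}
\delta_k\ge\tfrac12\big(\|v_k\|^2-\beta^2\|v_{k-1}\|^2+\rho_k\big).
\end{equation}

\item[\textbf{(2)}] Since $M_{k-1}(x_k)=t_{k-1}\Phi(x_{k-1})-e_{k-1}-\langle v_{k-1},v_k\rangle$, we have the identity
\begin{align}
e_k&=\beta e_{k-1}-(t_k-1)\delta_k+\beta\langle v_{k-1},v_k\rangle+\tfrac12\big(\|G_k\|^2-\rho_k\big)\nonumber\\
&=\beta e_{k-1}-(t_k-1)\delta_k+\tfrac12\big(\|v_k\|^2+\beta^2\|v_{k-1}\|^2-\rho_k\big).\label{eqn:e}
\end{align}

\item[\textbf{(3)}] Multiply \eqref{eqn:e} by $z_k$ and write $-(t_k-1)z_k\delta_k=b_k\delta_k-(w_k-z_k)\delta_k$. As $w_k-z_k\ge0$, we may apply \eqref{eqn:energy} to the last term. The result is
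\[
\E(k)\le\beta z_ke_{k-1}+\tfrac12\beta^2w_k\|v_{k-1}\|^2+b_k\delta_k-\tfrac12w_k\rho_k .
\]
The first two terms on the right vanish if $\beta=0$, in particular for $k=1$. For $k\ge2$, their sum is at most $\E(k-1)$ by \eqref{eqn:a}, \eqref{eqn:b} and $e_{k-1}\ge0$. Finally $\E(n)\ge0$ by \eqref{eqn:a}, so summation proves both claims.\qedhere
\end{itemize}
\end{proof}

To find admissible weights we use the monotonicity of the momentum. Set
\begin{equation}
\label{eqn:Lambda}
D_k:=2+\beta_k-(1-\beta_k^2)t_k,\qquad \Lambda_k:=\frac{2+\beta_k}{D_k}.
\end{equation}
Multiplying \eqref{eqn:a} by $t_k^2$ and substituting $z_k=(w_k-b_k)/t_k$ puts it in the equivalent form
\begin{equation}
\label{eqn:aprime}
(t_{k+1}-1)^2w_{k+1}\le t_k(t_k-2)w_k+2t_kb_k .
\end{equation}

\begin{lemma}
\label{lem:weights}
The following statements hold for every $k\ge1$.
\begin{itemize}
\item[(i)] We have $t_{k+1}\ge t_k$ and $1\le D_k\le2+\beta_k$. Hence $1\le\Lambda_k\le3$.
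\item[(ii)] If \eqref{eqn:aprime} holds, $0\le b_k\le b_{k+1}$ and $w_k\ge\Lambda_kb_k$, then $z_k\ge0$ and \eqref{eqn:b} holds.
\item[(iii)] The sequences $b_k=1$ and $w_k=\Lambda_k$ satisfy \eqref{eqn:aprime}.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\beta=\beta_k$ and $D=D_k$.

(i) The inequality $(1-\beta_k)t_k\le1$ holds for $k=1$. It propagates, because
$(1-\beta_{k+1})t_{k+1}\le(1-\beta)(1+\beta t_k)\le1$. All the claims follow from it.

(ii) We have $z_k\ge(\Lambda_k-1)b_k/t_k=(1-\beta^2)b_k/D\ge0$. This settles the case $\beta=0$. For $\beta>0$, note that $D=2+\beta t_{k+1}-t_k$. Rearranging \eqref{eqn:a} then gives
\[
\beta t_{k+1}(\beta z_{k+1}-z_k)\le b_k-\beta^2b_{k+1}-Dz_k\le(1-\beta^2)b_k-Dz_k\le0 .
\]

(iii) Here $z_k=(1-\beta^2)/D$, so \eqref{eqn:a} reads $\beta^2\Lambda_{k+1}\le\beta(1+2\beta)/D$. The function $x\mapsto(1-x^2)/(2+x)$ decreases on $[0,1]$, and therefore
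\[
\frac1{\Lambda_{k+1}}\ge1-\frac{(1-\beta^2)(1+\beta t_k)}{2+\beta}=\frac{1-\beta+\beta D}{2+\beta}>0 .
\]
It remains to observe that
\[
(1+2\beta)(1-\beta+\beta D)-\beta(2+\beta)D=(1-\beta)(1+2\beta-\beta D)\ge0,
\]
since $D\le2+\beta$.
\end{proof}

\section{A separable $\ell_1$ problem}
\label{sec:hard}

This section makes part (i) of the key observation precise. In the following problem, coordinate $l$ slides down a slope $a_l$ for exactly $l$ steps and is then stopped by the kink of the $\ell_1$ norm. We keep the normalization $s=1$.

\begin{lemma}
\label{lem:hard}
Given $a_1,\dots,a_n\ge0$, choose $\lambda>0$ with $2\lambda\ge\max_lt_{l+1}a_l$, and define on $\mr^n$
\[
f(x)=-\sum_{l=1}^n(\lambda-a_l)x^{(l)},\qquad g(x)=\lambda\|x\|_1,\qquad x_0^{(l)}=a_lT_l .
\]
Then $x^\star=0$ is a minimizer. With $a_0=0$ and $H_k=\sum_{l\ge k}a_l^2$, we have
\begin{gather}
\|p_k\|^2=\|G_k\|^2=H_k+(t_k-1)^2a_{k-1}^2\qquad(1\le k\le n),\label{eqn:hard-res}\\
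\Phi(x_0)-\Phi(x^\star)=\sum_{l=1}^na_l^2T_l=\sum_{k=1}^nt_kH_k,\qquad
\|x_0-x^\star\|^2=\sum_{l=1}^na_l^2T_l^2=\sum_{k=1}^n(T_k^2-T_{k-1}^2)H_k.\label{eqn:hard-cost}
\end{gather}
\end{lemma}

\begin{proof}
The function $\Phi$ is separable and nonnegative, and $p_k=G_k$ because $f$ is linear. Fix a coordinate $l$ and write $a=a_l$. In this coordinate $P_s(y)=y-a$ for $y\ge a$, and $P_s(y)=0$ for $a-2\lambda\le y\le a$. Induction gives, for $1\le k\le l$,
\[
y_{k-1}=a(T_l-T_k)+a,\qquad x_k=a(T_l-T_k),\qquad G_k=a .
\]
Next, $y_l=-(t_{l+1}-1)a\ge a-2\lambda$. Hence $x_{l+1}=x_l=0$ and $G_{l+1}=-(t_{l+1}-1)a$, and the coordinate stays at zero afterward. Summing over the coordinates gives \eqref{eqn:hard-res}. The identities \eqref{eqn:hard-cost} follow by exchanging the order of summation.
\end{proof}

Adding $\eta\|x\|^2$ to $f$ turns this problem into a Lasso problem, up to a constant, and zero remains a minimizer. The first $n$ residuals are continuous in $\eta$. Letting $\eta\to0$ shows that our lower bounds persist when the suprema in \eqref{eqn:W} are restricted to the Lasso.

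A rough choice of the slopes already yields the barrier.

\begin{theorem}
\label{thm:barrier}
For every nondecreasing momentum sequence in $[0,1]$ and every $n\ge1$,
\[
\Wg_n\ge\frac1{2n^{3/2}},\qquad \Wd_n\ge\frac1{4n^3}.
\]
\end{theorem}

\begin{proof}
Let $j$ be the largest index $k\le n$ with $t_k\le1+\sqrt n$. Take $a_j=1$, take $a_{k-1}=1/(t_k-1)$ for $j+2\le k\le n$, and let all other slopes vanish. By \eqref{eqn:hard-res}, $\|p_k\|\ge1$ for all $k\le n$. Since $t_k$ is nondecreasing, $T_j\le2j\sqrt n$. For $j<k\le n$ we have $t_k-1>\sqrt n$ and $T_{k-1}\le nt_k\le2n(t_k-1)$. By \eqref{eqn:hard-cost}, the gap is at most $2j\sqrt n+2(n-j)\sqrt n=2n^{3/2}$. The squared distance is at most $4j^2n+4(n-j)n^2\le4n^3$.
\end{proof}

For sharp constants we equalize the residuals. The cost is then governed by the equality case of \eqref{eqn:aprime}.

\begin{lemma}
\label{lem:equalize}
For every $n$, the slopes can be chosen so that $\|p_k\|\ge1$ for $k\le n$, $H_k=1$ for $k\le\min\{n,m-1\}$, and
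\begin{equation}
\label{eqn:duality}
\sum_{k=m}^nF_kH_k\le\sum_{k=m+1}^nu_k
\end{equation}
for all nonnegative sequences $(u_k)$ and $(F_k)$ satisfying
\begin{equation}
\label{eqn:recursion}
(t_{k+1}-1)^2u_{k+1}=t_k(t_k-2)u_k+F_k\qquad(k\ge m).
\end{equation}
\end{lemma}

\begin{proof}
Choosing the slopes amounts to choosing $H_1\ge\dots\ge H_n\ge0$. If $n<m$, take all $H_k=1$; the sums in \eqref{eqn:duality} are then empty. Otherwise put $H_k=1$ for $k<m$, $H_n=0$, and
\[
H_{k-1}=H_k+\frac{1-H_k}{(t_k-1)^2}\qquad(m<k\le n).
\]
Since $t_k\ge2$ for $k\ge m$, this sequence is nonincreasing and lies in $[0,1]$. By \eqref{eqn:hard-res}, $\|p_k\|=1$ for $k\ne m$, and $\|p_m\|^2=H_m+(t_m-1)^2(1-H_m)\ge1$.

For $m\le k<n$ we have $(t_{k+1}-1)^2H_k=1+t_{k+1}(t_{k+1}-2)H_{k+1}$. Multiplying \eqref{eqn:recursion} by $H_k$ therefore gives
\[
F_kH_k=u_{k+1}+Y_{k+1}-Y_k,\qquad Y_k:=t_k(t_k-2)u_kH_k\ge0 .
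\]
Summing and using $H_n=Y_n=0$ proves \eqref{eqn:duality}.
\end{proof}

\section{Proximal subgradient norm minimization under the initial gap}
\label{sec:gap}

We apply Lemma~\ref{lem:pivotal} with a constant sequence $b_k$. With $\Lambda_k$ as in \eqref{eqn:Lambda}, define
\begin{equation}
\label{eqn:c}
c_k=\frac{\Lambda_k}2\quad(k<m),\qquad
c_k=\frac{t_{k-1}(t_{k-1}-2)c_{k-1}+t_{k-1}}{(t_k-1)^2}\quad(k\ge m),\qquad
C_n=\sum_{k=1}^nc_k .
\end{equation}

\begin{theorem}
\label{thm:gap}
Let $(\beta_k)$ be any nondecreasing sequence in $[0,1]$, let $0<s\le1/L$, and let $\Phi$ be bounded below. Then $c_k\ge1/2$ for all $k$, and the iterates of \eqref{eqn:method} satisfy
\begin{equation}
\label{eqn:gap-sum}
s\sum_{k=1}^\infty c_k\rho_k\le\Phi(x_0)-\inf\Phi .
\end{equation}
Moreover, for every $n\ge1$,
\begin{equation}
\label{eqn:gap-two}
C_n\le\frac1{\Wg_n}\le C_n+\frac32\min\{n,m-1\}\le4C_n .
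\end{equation}
If some $\beta_k$ exceeds $1/2$, then $m$ is finite and $1/\Wg_n=C_n+O(1)$.
\end{theorem}

\begin{proof}
We verify the weights, and then prove the two bounds.
\begin{itemize}
\item[\textbf{(1)}] We claim that $c_k\ge\Lambda_k/2$, which implies $c_k\ge1/2$. For $k<m$ this is the definition. For $k=m$ it is Lemma~\ref{lem:weights}(iii), since $c_{m-1}=\Lambda_{m-1}/2$. For $k>m$ it follows from the same statement by induction, because $t_{k-1}(t_{k-1}-2)\ge0$.

\item[\textbf{(2)}] Take $b_k=1/2$ and $w_k=c_k$. Then \eqref{eqn:aprime} holds by Lemma~\ref{lem:weights}(iii) if $k+1<m$, and with equality otherwise. By step (1) and Lemma~\ref{lem:weights}(ii), Lemma~\ref{lem:pivotal} applies. Its right side telescopes, which gives \eqref{eqn:gap-sum} and $\Wg_n\le1/C_n$.

\item[\textbf{(3)}] Apply Lemma~\ref{lem:equalize} with $u_k=c_k$ and $F_k=t_k$. The resulting problem has $\|p_k\|\ge1$ for all $k\le n$. By \eqref{eqn:hard-cost}, its gap is at most
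\[
C_n+\sum_{k\le\min\{n,m-1\}}(t_k-c_k).
\]
Each term of this sum is less than $3/2$, and $C_n\ge n/2$. This proves \eqref{eqn:gap-two}. Finally, if $\beta_j\ge\beta$ for some $\beta\in(1/2,1)$, then $\liminf t_k\ge1/(1-\beta)>2$, so $m$ is finite.\qedhere
\end{itemize}
\end{proof}

To evaluate $C_n$ we use a standard estimate in the style of Chung \cite{Chu54}.

\begin{lemma}
\label{lem:chung}
Suppose that $V_{k+1}=(1-\alpha_k)V_k+F_k$ for all large $k$, where $\alpha_k\sim Ak^{-\mu}$ and $F_k\sim Fk^{q-1}$ with $A,\mu,F>0$ and $q\ge1$. Then $V_k\sim kF_k/(q+k\alpha_k)$.
\end{lemma}

\begin{proof}
Let $\bar V_k$ be $Fk^q/q$, $Fk^q/(q+A)$ or $(F/A)k^{q-1+\mu}$, according as $\mu>1$, $\mu=1$ or $\mu<1$. In each case $\bar V_k\to\infty$ and $\bar V_{k+1}-(1-\alpha_k)\bar V_k\sim F_k$. Fix $\eta\in(0,1)$. Each of the sequences $X_k=(1+\eta)\bar V_k-V_k$ and $X_k=V_k-(1-\eta)\bar V_k$ eventually satisfies $X_{k+1}\ge(1-\alpha_k)X_k$ with $0\le\alpha_k\le1$. Both are thus bounded below, and so $V_k\sim\bar V_k$.
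\end{proof}

For the family \eqref{eqn:family} we have $1-\beta_k=(1+\tau_{k+1}-\tau_k)/\tau_{k+1}$. This is asymptotic to $r^\theta k^{-\theta}$ if $0<\theta<1$, and to $(r+1)/k$ if $\theta=1$. Applying Lemma~\ref{lem:chung} to \eqref{eqn:t} gives
\begin{equation}
\label{eqn:t-asymp}
t_k\sim\omega k^\theta,\qquad T_k\sim\frac{\omega k^{1+\theta}}{1+\theta},\qquad
\omega=\begin{cases}r^{-\theta},&0<\theta<1,\\ 1/(r+2),&\theta=1.\end{cases}
\end{equation}
The lemma also applies to \eqref{eqn:recursion}, with $V_k=(t_k-1)^2u_k$ and $\alpha_k=(t_k-1)^{-2}$. Thus, for $\theta>0$ and $F_k\sim Fk^{q-1}$, every solution of \eqref{eqn:recursion} satisfies
\begin{equation}
\label{eqn:u-asymp}
u_k\sim\frac{kF_k}{qt_k^2+k}.
\end{equation}

\begin{corollary}
\label{coro:gap}
For the family \eqref{eqn:family}, $\Wg_n$ has the asymptotics in Table~\ref{tab:rates}. In particular, its order is $n^{-\min\{1+\theta,\,2-\theta\}}$.
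\end{corollary}

\begin{proof}
For $\theta=0$ we have $c_k=t_k=1$, so steps (2) and (3) above give $\Wg_n=1/n$. For $\theta>0$, use \eqref{eqn:u-asymp} with $F_k=t_k$ and $q=1+\theta$:
\[
c_k\sim\omega k^\theta\quad(\theta<\tfrac12),\qquad
c_k\sim\frac{2\sqrt{rk}}{2r+3}\quad(\theta=\tfrac12),\qquad
c_k\sim\frac{k^{1-\theta}}{(1+\theta)\omega}\quad(\theta>\tfrac12).
\]
Sum over $k$ and apply Theorem~\ref{thm:gap}.
\end{proof}

\section{Proximal subgradient norm minimization under the initial distance}
\label{sec:dist}

We now assume that a minimizer $x^\star$ exists, and write $\varphi_k=\Phi(x_k)-\Phi(x^\star)$. The classical Lyapunov analysis of \eqref{eqn:family} controls a weighted sum of the residuals together with a weighted sum of the $\varphi_k$. Lemma~\ref{lem:pivotal} converts the second sum into further control of the residuals, with no loss at leading order.

\begin{theorem}
\label{thm:dist}
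For the family \eqref{eqn:family} and any $0<s\le1/L$, $\Wd_n$ has the asymptotics in Table~\ref{tab:rates}. In particular, its order is $n^{-\min\{2+2\theta,\,3\}}$. On each fixed problem,
\begin{equation}
\label{eqn:little-o}
\lim_{n\to\infty}\Big(n^{\min\{2+2\theta,\,3\}}\min_{1\le k\le n}\rho_k\Big)=0 .
\end{equation}
\end{theorem}

\subsection{The lower bound}

For $\theta=0$, the problem of Lemma~\ref{lem:equalize} has $\|x_0-x^\star\|=n$, so $\Wd_n\ge n^{-2}$.\footnote{This example also shows that the factor $2/3$ in the ISTA bound of \cite[Theorem 4.1]{LSY22} is too small. The order of that bound is unaffected.} For $\theta>0$, let $(h_k)_{k\ge m}$ be the solution of \eqref{eqn:recursion} with $h_m=0$ and $F_k=T_k^2-T_{k-1}^2\sim2t_kT_k$. By \eqref{eqn:u-asymp} with $q=2+2\theta$,
\begin{equation}
\label{eqn:h}
h_k\sim\frac{2\omega^2k^{1+2\theta}}{1+\theta}\quad(\theta<\tfrac12),\qquad
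h_k\sim\frac{4k^2}{3(r+3)}\quad(\theta=\tfrac12),\qquad
h_k\sim\frac{k^2}{(1+\theta)^2}\quad(\theta>\tfrac12).
\end{equation}
Lemma~\ref{lem:equalize} and \eqref{eqn:hard-cost} give
\[
\frac1{\Wd_n}\le T_{m-1}^2+\sum_{k=m+1}^nh_k .
\]
By \eqref{eqn:h}, the right side is asymptotic to the reciprocal of the entry in Table~\ref{tab:rates}.

\subsection{The upper bound}

\begin{proof}[Proof of the upper bound and of \eqref{eqn:little-o}]
We proceed in four steps.
\begin{itemize}
\item[\textbf{(1)}] We first recall the classical estimate \cite{BT09,CD15}, keeping the residual term as in \cite{LSY22}. Let $\xi_0=x_0-x^\star$ and $\xi_k=\tau_kx_k-(\tau_k-1)x_{k-1}-x^\star$. Then
\[
\xi_{k-1}=\tau_ky_{k-1}-(\tau_k-1)x_{k-1}-x^\star=\xi_k+\tau_kG_k .
\]
Add \eqref{eqn:minorant} at $x_{k-1}$ and at $x^\star$, with the weights $\tau_k(\tau_k-1)$ and $\tau_k$. This gives
\[
2\tau_k^2\varphi_k+\|\xi_k\|^2+\tau_k^2\rho_k\le2\tau_k(\tau_k-1)\varphi_{k-1}+\|\xi_{k-1}\|^2,
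\]
where the term with $\varphi_0$ is absent because $\tau_1=1$. Put $\kappa_k=\tau_k^2-\tau_{k+1}^2+\tau_{k+1}$. Since $0\le\tau_{k+1}-\tau_k\le1/2$, we have $\kappa_k>0$. Summation yields
\begin{equation}
\label{eqn:classical}
\sum_{k\ge1}\tau_k^2\rho_k+2\sum_{k\ge1}\kappa_k\varphi_k\le\|x_0-x^\star\|^2 .
\end{equation}

Suppose now that weights admissible in Lemma~\ref{lem:pivotal} satisfy $b_1=0$ and $b_{k+1}-b_k\le B\kappa_k$ for all $k$, where $B\ge1$. Summation by parts bounds the right side of \eqref{eqn:pivotal} by $2B\sum_k\kappa_k\varphi_k$. Hence
\begin{equation}
\label{eqn:combined}
\sum_{k\ge1}(\tau_k^2+w_k)\rho_k\le B\|x_0-x^\star\|^2 .
\end{equation}
For $\theta=0$, take $b_k=z_k=k-1$ and $B=1$. The weights in \eqref{eqn:combined} are $2k-1$, so $\Wd_n\le n^{-2}$. For $(\theta,r)=(1,2)$ we have $\tau_k^2\sim h_k$, and \eqref{eqn:classical} suffices. We exclude these two cases in steps (2) and (3).

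\item[\textbf{(2)}] Let $\bar b_k=\sum_{j<k}\kappa_j$. Let $(\bar w_k)_{k\ge m}$ solve \eqref{eqn:recursion} with $\bar w_m=0$ and $F_k=2t_k\bar b_k$. We claim that
\begin{equation}
\label{eqn:claim}
\tau_k^2+\bar w_k\sim h_k,\qquad \liminf_{k\to\infty}\frac{\bar w_k}{\Lambda_k\bar b_k}>1 .
\end{equation}
If $\theta<1$, then $\kappa_k\sim\tau_k\sim t_k$ and $\bar b_k\sim T_k$. So $\bar w_k\sim h_k$ by \eqref{eqn:u-asymp}. Also $\tau_k^2=o(h_k)$, $h_k/T_k\to\infty$ and $\Lambda_k\le3$, which proves \eqref{eqn:claim}.

If $\theta=1$ and $r>2$, then $\kappa_k\sim(r-2)k/r^2$. By \eqref{eqn:t-asymp} and \eqref{eqn:u-asymp},
\[
\tau_k^2\sim\frac{k^2}{r^2},\qquad
\bar w_k\sim\Big(\frac14-\frac1{r^2}\Big)k^2,\qquad
\frac{\bar w_k}{\bar b_k}\to\frac{r+2}2,\qquad
\Lambda_k\to\frac{3(r+2)}{r+4}.
\]
The ratio in \eqref{eqn:claim} thus tends to $(r+4)/6>1$, and the claim holds again.

\item[\textbf{(3)}] These weights may violate \eqref{eqn:b} for small $k$, so we switch them on gradually. Fix a sufficiently small $\eta\in(0,1)$. By step (2), there are $K\ge m$ and $A\ge1$ such that
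\[
\bar w_k\ge(1+\eta)\Lambda_k\bar b_k\qquad\text{and}\qquad\bar b_k\le Ak\kappa_k\qquad(k\ge K).
\]
Let $\sigma=\eta/A$ and $\chi_k=\min\{1,\varepsilon k^\sigma\}$, with $\varepsilon>0$ to be chosen. Then $\chi_k\le\chi_{k+1}\le(1+\sigma/k)\chi_k$. For $k\ge K$, set
\[
b_k=(1+\eta)\chi_k\bar b_k,\qquad w_k=\chi_k\bar w_k,\qquad z_k=(w_k-b_k)/t_k .
\]
The recursion for $\bar w_k$ gives $(t_{k+1}-1)^2\bar w_{k+1}\le\sum_{j\le k}2t_j\bar b_j\le2kt_k\bar b_k$. Therefore
\[
(t_{k+1}-1)^2w_{k+1}\le\chi_k\big[t_k(t_k-2)\bar w_k+2(1+\sigma)t_k\bar b_k\big]\le t_k(t_k-2)w_k+2t_kb_k ,
\]
which is \eqref{eqn:aprime}. Lemma~\ref{lem:weights}(ii) then gives $z_k\ge0$ and \eqref{eqn:b} for $k\ge K$. For these $k$ we also have
\[
b_{k+1}-b_k=(1+\eta)\big[\chi_{k+1}\kappa_k+(\chi_{k+1}-\chi_k)\bar b_k\big]\le(1+\eta)^2\kappa_k .
\]
For $k=K-1,\dots,1$, define successively
\[
z_k=\beta_kz_{k+1},\qquad b_k=\beta_k^2w_{k+1}+2z_k,\qquad w_k=b_k+t_kz_k .
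\]
Then \eqref{eqn:a} and \eqref{eqn:b} hold for $k<K$ as well, and $b_1=0$ because $\beta_1=0$. The numbers $b_2,\dots,b_K$ are fixed multiples of $\chi_K$. We can thus choose $\varepsilon$ so small that $b_{k+1}\le\kappa_k$ for all $k<K$. Now \eqref{eqn:combined} holds with $B=(1+\eta)^2$.

\item[\textbf{(4)}] The weights of step (3) do not depend on the problem, and $w_k=\bar w_k$ for all large $k$. Hence \eqref{eqn:combined} and \eqref{eqn:claim} give
\[
\limsup_{n\to\infty}\ \Wd_n\sum_{k=m+1}^nh_k\le(1+\eta)^2 .
\]
Letting $\eta\to0$ matches the lower bound. In every case, including the two settled in step (1), we have shown that $\sum_kk^{\min\{1+2\theta,2\}}\rho_k$ converges. Its terms with $n/2\le k\le n$ thus have a sum tending to zero, which gives \eqref{eqn:little-o}.\qedhere
\end{itemize}
\end{proof}

\subsection{The smooth case}

For smooth problems at the standard step size, the constants are exact for the proximal subgradient $G_s(y_k)=\nabla f(y_k)$ itself.

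\begin{corollary}
\label{coro:smooth}
Restrict \eqref{eqn:W} to $g=0$ and $s=1/L$, and replace $p_k$ by $\nabla f(y_{k-1})$. For the family \eqref{eqn:family}, both worst cases still have the asymptotics in Table~\ref{tab:rates}.
\end{corollary}

\begin{proof}
The convex functions with $1$-Lipschitz gradient are exactly the Moreau envelopes $f(y)=\min_x\{\psi(x)+\frac12\|x-y\|^2\}$ of proper closed convex functions $\psi$. The minimum is attained at $y-\nabla f(y)$, and $f$ and $\psi$ have the same infimum and minimizers \cite[Chapters 12 and 18]{BC17}. Thus \eqref{eqn:method} has the same iterates for the pairs $(f,0)$ and $(0,\psi)$. For the second pair, $p_k=\nabla f(y_{k-1})$.

For the upper bounds, apply the preceding proofs to $(0,\psi)$ and start the sums in Lemma~\ref{lem:pivotal} at $k=2$. This is allowed because $\beta_1=0$, and it avoids the value $\psi(x_0)$. The distance bound is unchanged, since there $b_1=w_1=0$. The gap bound becomes $\sum_{k\ge2}c_k\rho_k\le\psi(x_1)-\inf\psi\le f(x_0)-\inf f$, which has the same asymptotics.

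For the lower bounds, let $\psi$ be the objective $\Phi$ of Lemma~\ref{lem:hard}. Its smooth part is linear, so $P_s$ is the proximal map of $\psi$. Its envelope therefore produces the same residuals from the same initial distance, and the initial gap is no larger.
\end{proof}

\section{Conclusion and discussion}
\label{sec:conclusion}

The inverse cubic rate of the squared proximal subgradient norm does not require Nesterov's momentum. It appears as soon as $1-\beta_k$ has order $k^{-1/2}$, and no nondecreasing sequence goes beyond it. Under the gap condition, momentum beyond that level worsens the exponent, and at FISTA the whole gain in order over ISTA is lost. The choice $\theta=1/2$ costs nothing extra per iteration and needs neither a horizon nor restarts. Its price is a weaker guarantee for the objective values.

Some questions remain. For composite problems, our constants are exact for $p_k$. For $G_s(y_k)$ they are determined only within the factor $1/(1-sL)$, so the upper bounds say nothing about that residual at $s=1/L$. Under the distance condition, we have matching bounds for the family \eqref{eqn:family} but not for all nondecreasing sequences. Finally, our hard problems have dimension $n$, and we do not know the analogue of Table~\ref{tab:rates} in a fixed dimension.

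\end{document}
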